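# Sharp Penalty Conditions for the Prediction Divergence Criterion in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prediction Divergence Criterion (PDC) of Guerrier and Victoria-Feser selects a regression model by comparing the fitted values of consecutive nested models. Its consistency theorem concerns a sequence of models that is fixed in advance, whereas in practice the sequence is built from the data, often from very many covariates. In this paper, we give necessary and sufficient conditions on the penalty for the data-driven procedure. Criteria based on the residual sum of squares need a penalty of order $\log K$ when there are $K$ candidate covariates. We show that the PDC does not. For a broad class of correlated fixed designs, it finds the correct model in a sequence that contains it with any diverging penalty, however slow. We also characterize asymptotic loss efficiency and obtain the limit law of the number of superfluous covariates under a bounded penalty. For correlated Gaussian designs with $\log K=o(n/\log^2 n)$, we find the exact consistency threshold, which is close to $4(\log K)^2/n$ in sparse models, and the limiting loss below it. A scale-free version of the criterion removes this threshold and requires no variance estimate.

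## 1 Introduction

When the candidate covariates are numerous and have no natural order, a regression model is commonly chosen in two stages. The covariates are first ranked, for instance by forward selection, and a criterion then decides where to cut the list. Since both stages use the same data, the covariates that follow the significant ones are those that best imitate the noise, and the criterion must be able to reject them.

The Prediction Divergence Criterion (PDC) of Guerrier and Victoria-Feser (2015), hereafter GV, scores a model by the squared distance between its fitted values and those of the next model, plus a penalty $\lambda_n\sigma^2$ per parameter. Their main asymptotic result, Theorem 5, asserts that the PDC is loss efficient, and that it is consistent if $\lambda_n\to\infty$. It assumes that the order of the covariates is given, that $X^TX/n$ has a positive definite limit, and that $\lambda_ns=O(\sqrt n)$, where $s$ is the size of the correct model. It therefore does not cover forward selection among a diverging number $K$ of covariates.

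The available theory for that situation relies on penalties of order at least $\log K$ (see e.g. Chen and Chen, 2008; Wang, 2009; Ing and Lai, 2011; Kim et al., 2012; Fan and Tang, 2013). For criteria based on the residual sum of squares this is unavoidable, because the best irrelevant covariate reduces that sum by about $2\sigma^2\log K$. Further related work, including the sources of our tools, is reviewed in Appendix A.

In this paper, we show that the PDC obeys a different law. Suppose that the significant covariates are detectable and are ranked first. We obtain the following results.

1. For correlated fixed designs, the forward PDC is consistent if and only if $\lambda_n\to\infty$, with no link between $\lambda_n$ and $K$. We also give an exact condition for loss efficiency and the limit law of the overfit (Theorems 3 and 4).
2. For correlated Gaussian designs, this remains true as long as $\log K=O(\sqrt n)$. Beyond that point a critical penalty appears, of order $(\log K)^2/n$. We determine it, the width of the transition and the loss below it, for all $\log K=o(n/\log^2n)$ (Theorem 5).
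3. If the squared distance is replaced by a Kullback-Leibler divergence, then $\lambda_n\to\infty$ is again necessary and sufficient throughout this range, and $\sigma^2$ need not be estimated (Theorem 6).

Section 2 explains the mechanism in a simple case. Section 3 introduces the notation and gives the exact form of the theorem of GV for a prescribed sequence. Fixed and Gaussian designs are studied in Sections 4 and 5. All proofs are in Appendix B.

## 2 An Illustrative Example: Orthogonal Covariates

Take orthogonal covariates, $\sigma^2=1$ and $s$ very large coefficients. After $s$ steps of forward selection, the successive reductions of the residual sum of squares are the ordered values $Y_1>Y_2>\cdots$ of $K-s$ independent $\chi^2_1$ variables. A criterion such as $C_p$ or the BIC stops at the correct model only if its penalty exceeds $Y_1\approx2\log(K-s)$. The PDC stops there if
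$$Y_1-Y_{m+1}\le\lambda_nm\quad\text{for all }m\ge1 .$$
The common level of the $Y_i$ cancels. Only their spacings matter, and these remain bounded in probability as $K$ grows.

Theorem 3 gives the limit $\pi(\lambda)$ of the probability of this event. Table 1 compares it with the frequencies published by GV for their sparse simulation, which has correlated covariates. For $\lambda=2$, the observed frequency is far closer to $\pi(2)$ than to the value 0.894 that GV derive for a prescribed order.

TABLE 1: *Probability of selecting the correct model. The frequencies are taken from GV (Simulation 5.1 and Table A-6; $n=80$, $K=60$, 500 samples).*

| Penalty $\lambda$ | Limit $\pi(\lambda)$ | Reported frequency |
|---|---|---|
| $2$ | 0.598 | 0.564 |
| $2\log\log 80$ | 0.762 | 0.738 |
| $\log 80$ | 0.887 | 0.890 |

Without orthogonality, every step changes the scores of all remaining covariates, and a diverging number of steps must be controlled. The accumulation of these changes produces the critical penalty of Section 5.

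## 3 The Criterion on a Prescribed Sequence

We work in the following setting, in which everything except $\sigma^2$ may depend on $n$.

**Setting A:** *We observe a non-random $n\times K$ matrix $X$ with columns $x_k$, and*
$$y=\mu+\varepsilon,\qquad \mu=X_S\beta_S+\delta,\qquad X^T\delta=0,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I).$$
*The target model $S$ has size $s$, with $1\le s\le\min(K,n)-2$. The matrix $X_S$ has full rank, and no other column lies in its span. The penalties satisfy $\inf_n\lambda_n>0$.*

The vector $\delta$ allows the linear model to be misspecified. We write
$$N=K-s,\qquad L=\log N,\qquad d=n-s,\qquad b_n=s+\|\delta\|^2/\sigma^2 .$$
For a set $A$ of covariates, $P_A$ is the projection on their span, $\hat y_A=P_Ay$, $\mathrm{RSS}(A)=\|y-\hat y_A\|^2$ and $\mathcal L_n(A)=\|\mu-\hat y_A\|^2/n$. As in GV, a selected model $\hat A$ is *consistent* if $\Pr(\hat A=S)\to1$, and *asymptotically loss efficient* if $\mathcal L_n(\hat A)/\mathcal L_n(S)\to1$ in probability. Ties are always resolved in favor of the smallest index, and $\Phi$ is the standard normal distribution function.

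Suppose first that $X$ has full column rank, that $A_j=\{1,\dots,j\}$ and that $S=A_s$. With $\sigma^2$ known, the PDC minimizes
$$\|\hat y_{A_{j+1}}-\hat y_{A_j}\|^2+\lambda_n\sigma^2j,\qquad0\le j\le K-1 .\tag{1}$$
Let $\gamma_i=\|(P_{A_i}-P_{A_{i-1}})\mu\|/\sigma$. The following result is proved in Appendix B.1.

**Theorem 1:** *Under Setting A, rule (1) is consistent if and only if $\lambda_n\to\infty$ and*
$$\sum_{i=1}^s\Phi\Big(\sqrt{\lambda_n(s+1-i)}-\gamma_i\Big)\to0 .\tag{2}$$
*If (2) holds, the rule is asymptotically loss efficient if and only if $\lambda_n+b_n\to\infty$.*

**Remark A:** *If $\gamma_i^2\ge cn$ for all $i\le s$, which is what the proof in GV uses, then (2) holds whenever $\lambda_ns=o(n)$. Theorem 1 also shows that their efficiency statement needs a qualification: it fails when $\lambda_n$ and $s$ are fixed and $\delta=0$ (compare their Remark H).*

## 4 Stepwise Selection with a Fixed Design

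We now allow $K>n$ and a data-dependent sequence $\emptyset=A_0\subset A_1\subset\cdots$ with $|A_j|=j$. Let
$$\Delta(A,k)=\|\hat y_{A\cup\{k\}}-\hat y_A\|^2,\qquad\Delta(A)=\max_{k\notin A}\Delta(A,k).$$
We select $\hat A=A_{\hat\jmath}$, where
$$\hat\jmath=\operatorname*{argmin}_{0\le j<\min(K,n)}\big\{\Delta(A_j)+\lambda_n\hat\sigma^2j\big\}.\tag{3}$$
The *forward sequence* adds to $A_j$ the covariate attaining $\Delta(A_j)$. For this sequence, (3) is exactly the procedure of GV, given by their equations (19) and (25). For any other sequence, (3) compares each model with its best one-step extension.

Let $\mathcal E_n=\{A_s=S\}$ be the event that the sequence passes through the correct model. No criterion can select $S$ from the sequence outside this event.

Let $\theta=\min_{k\in S}|\beta_k|\|x_k\|$, and let $\phi$ be the smallest eigenvalue of the Gram matrix of the normalized columns of $X_S$. For $k,l\notin S$, define
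$$z_k=\frac{(I-P_S)x_k}{\|(I-P_S)x_k\|},\qquad\rho_{kl}=z_k^Tz_l .$$
We use the following assumptions.

(A.1) $\hat\sigma^2/\sigma^2\to1$ in probability.

(A.2) $\phi\theta/\sigma-\sqrt{2L+2\lambda_ns}-\sqrt{2\log s}\to\infty$.

(A.3) Along any subsequence on which $N\to\infty$, there are $c_0\in(0,1)$ and $\eta_n=o\{1/(L\log L)\}$ such that, for large $n$,

- (i) $\max_k\#\{l:|\rho_{kl}|>\eta_n\}=N^{o(1)}$;
- (ii) every principal submatrix of $(\rho_{kl})$ of order at most $L\log L$ has smallest eigenvalue at least $c_0$.

**Remark B:** *Assumption (A.3) is empty for bounded $K$. It holds whenever the eigenvalues of the normalized Gram matrix of $X$ are bounded away from zero and infinity, since $\sum_l\rho_{kl}^2$ is then bounded and one can take $\eta_n=L^{-2}$. It also allows $K$ to grow exponentially in a power of $n$ (see Appendix B.5). In the setting of GV, with fixed non-zero coefficients, (A.2) holds if $\lambda_n=o(n)$.*

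### 4.1 Underfitting and Ordering

With the columns of $X_S$ normalized, put
$$\nu=\max_{k\notin S}\frac{\|(X_S^TX_S)^{-1}X_S^Tx_k\|_1}{\|(I-P_S)x_k\|}.$$
The next theorem, proved in Appendix B.2, excludes underfitting. It also gives a sufficient condition for $\mathcal E_n$, adapted from the exact recovery condition of Tropp (2004) and Cai and Wang (2011).

**Theorem 2:** *Under Setting A, (A.1) and (A.2), with probability tending to one,*
$$\Delta(A)>\Delta(S)+\lambda_n\hat\sigma^2s\quad\text{for all }A\subsetneq S .$$
*If also $(1-\nu)_+(\phi\theta/\sigma-\sqrt{2\log s})-\sqrt{2L}\to\infty$, then $\Pr(\mathcal E_n)\to1$ for the forward sequence.*

**Remark C:** *Some condition of this kind is needed, although Theorem 6 of GV states none. Take orthonormal $e_1,e_2,e_3$, the columns $\sqrt ne_1$, $\sqrt ne_2$ and $\sqrt n(2e_1+2e_2+e_3)/3$, and $\mu=x_1+x_2$. Then the third covariate enters first with probability tending to one. This is why we keep $\mathcal E_n$ explicit and allow other sequences in (3).*

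### 4.2 Probability of Overfitting

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and define
$$M_\lambda=\operatorname*{argmin}_{m\ge0}\{\lambda m-2\log\Gamma_{m+1}\},\qquad\pi(\lambda)=\Pr(M_\lambda=0).$$
The proof of the next theorem is given in Appendix B.3.

**Theorem 3:** *Assume Setting A and (A.1)–(A.3), and use the forward sequence. If $\Pr(\mathcal E_n)\to1$, $N\to\infty$ and $\lambda_n\to\lambda<\infty$, then $\hat\jmath-s\to M_\lambda$ in distribution. Moreover, $\pi(\lambda)=1-\sum_{m\ge1}f_m$, where, with $q=e^{-\lambda/2}$ and $0^0=1$, the $f_m$ are determined by*
$$q^m(1-q^m)^{m-1}=\sum_{i=1}^mf_i\binom{m-1}{i-1}q^{i(m-i)}(1-q^{m-i})^{m-i}\tag{4}$$
*and satisfy $0\le f_m\le q^{2m-1}$.*

The first terms are
$$f_1=q,\quad f_2=q^3(1-q),\quad f_3=q^6(1-q)^2(2+q),\quad f_4=q^{10}(1-q)^3(6+6q+3q^2+q^3).$$
They give the limits in Table 1. The limit law does not depend on the correlations or on the growth rate of $K$.

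### 4.3 Consistency and Asymptotic Loss Efficiency

Our main result for fixed designs is proved in Appendix B.4. It covers bounded as well as diverging $N$.

**Theorem 4:** *Assume Setting A and (A.1)–(A.3).*

*(a) If $\lambda_n\to\infty$, then $\Pr(\hat A=S)=\Pr(\mathcal E_n)+o(1)$ for every nested sequence, however it depends on the data.*

*(b) With the forward sequence, $\hat A$ is consistent if and only if $\Pr(\mathcal E_n)\to1$ and $\lambda_n\to\infty$.*

*(c) With the forward sequence and $\Pr(\mathcal E_n)\to1$, $\hat A$ is asymptotically loss efficient if and only if*
$$\lambda_n+\frac{b_n}{\log(K-s)}\to\infty .$$

**Remark D:** *Under the same assumptions and $N\to\infty$, Lemma B-3 gives $\Delta(S)/(2\sigma^2L)\to1$ in probability. Minimizing $\mathrm{RSS}(A_j)+\lambda_n\sigma^2j$ along the forward sequence therefore selects $S$ with vanishing probability if $\limsup\lambda_n/(2L)<1$. The PDC succeeds with, for example, $\lambda_n=\log\log n$. An error in $\hat\sigma^2$ by a constant factor only rescales $\lambda_n$.*

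**Remark E:** *For orthogonal designs, $\phi=1$ and $\nu=0$. If $\lambda_n\to\infty$ and $\lambda_ns=O(\sqrt L)$, the PDC is thus consistent once $\theta/\sigma-\sqrt{2L}-\sqrt{2\log s}\to\infty$. This is the exact recovery boundary of Butucea et al. (2018), up to an arbitrarily slowly diverging margin. For large $s$, a term of order $\lambda_ns$ in (A.2) is inherent to the criterion, since selecting $S$ requires $\Delta(\emptyset)\ge\lambda_n\hat\sigma^2s$.*

## 5 Stepwise Selection with a Gaussian Design

We now ask how large $K$ can be before the penalty has to depend on it. Throughout this section we use the forward sequence.

**Setting B:** *The model is that of Setting A with $\delta=0$, except that the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\varepsilon$, with $\Sigma$ positive definite. The conditional correlation matrix $R=(r_{kl})$ of the covariates outside $S$, given those in $S$, has its eigenvalues in $[1/\kappa,\kappa]$ for a constant $\kappa>1$. Moreover, $s\le n/2$ and $L=o(n/\log^2n)$. Conditions involving $\phi$ and $\theta$ are understood in probability.*

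### 5.1 The Critical Penalty

Define
$$\lambda_n^\star=d\,\big(1-N^{-2/d}\big)^2,\qquad w_n=1+\lambda_n^\star/\sqrt d ,$$
so that $\lambda_n^\star\sim4L^2/d$. The following theorem is proved in Appendix B.5.

**Theorem 5:** *Assume Setting B, (A.1) and (A.2).*

*(a) Suppose that $\lambda_n^\star(\hat\sigma^2/\sigma^2-1)=o_p(w_n)$. Then $\hat A$ is consistent if and only if $\Pr(\mathcal E_n)\to1$ and*
$$\frac{\lambda_n-\lambda_n^\star}{w_n}\to\infty .\tag{5}$$

*(b) If $\Pr(\mathcal E_n)\to1$, $s=o(n)$ and $\lambda_n/\lambda_n^\star\to\alpha\in(0,1)$, then $\mathcal L_n(\hat A)\to(1-\alpha)\sigma^2$ and $\mathcal L_n(S)\to0$ in probability.*

The threshold has a simple interpretation. Each irrelevant step removes a fraction of about $2L/d$ of the residual sum of squares. The next gain, which is about $2\sigma^2L$, shrinks in the same proportion. The penalty has to compensate for this drift.

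**Remark F:** *Condition (5) reduces to $\lambda_n\to\infty$ if $L=O(\sqrt n)$, and to $\lambda_n-\lambda_n^\star\to\infty$ if $L=O(n^{3/4})$. For $s=o(n)$, the penalty $\log n$ breaks down at $L\sim\frac12\sqrt{n\log n}$. The requirement on $\hat\sigma^2$ in (a) holds if $\sigma^2$ is known, if $L=O(\sqrt n)$, or if $\hat\sigma^2$ is root-$n$ consistent and $L=o(n^{3/4})$.*

**Remark G:** *The assumptions can be met over the whole range of $L$. If $\Sigma=I$, $\lambda_n=o(n)$, and $s$ and the non-zero coefficients are fixed, then $\phi\to1$, $\nu\to0$ and $\theta$ is of order $\sqrt n$. Hence (A.2) holds, and $\Pr(\mathcal E_n)\to1$ by Theorem 2.*

### 5.2 A Scale-Free Criterion

The drift disappears if each gain is measured relative to the current residual. Let $\tilde A$ be the model $A_j$ minimizing
$$n\log\frac{\mathrm{RSS}(A_j)}{\mathrm{RSS}(A_{j+1})}+\lambda_nj,\qquad0\le j<\min(K,n),\tag{6}$$
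with the value $+\infty$ if the denominator vanishes. The first term is twice the Kullback-Leibler divergence of the normal law fitted under $A_{j+1}$ from that fitted under $A_j$, so (6) is again a prediction divergence. The proof of the next result is in Appendix B.6.

**Theorem 6:** *Assume Setting B and*
$$\frac{\min(\phi^2\theta^2/\sigma^2,\;n\phi/s)}{L+\lambda_ns}\to\infty .\tag{7}$$
*Then $\tilde A$ is consistent if and only if $\Pr(\mathcal E_n)\to1$ and $\lambda_n\to\infty$.*

The price of this wider range of penalties is that (7) restricts the model size to $s=o(\sqrt{n/\lambda_n})$.

# Appendices

## A Related Methods

The closest earlier work, apart from GV, concerns the null distribution of adaptively chosen steps. Lockhart et al. (2014) use the limiting exponential spacings of extreme scores to test variables along the lasso path, and G'Sell et al. (2016) derive stopping rules with false discovery rate control from them. The cancellation described in Section 2 is the same phenomenon. Cai and Yuan (2014) calibrate one forward step by its Gumbel limit. Fan et al. (2018, Proposition 3.1) approximate the increments of maximal spurious correlations by chi-square order statistics, for uncorrelated covariates and under a condition that implies $\log K=o(n^{1/7})$. These results do not give the control of the whole forward path needed here, and that approximation ends well before the threshold of Theorem 5 appears.

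Other stopping rules also avoid estimating the variance. Davies (2016) and Kallummil and Kalyani (2018) compare residual ratios with Beta thresholds that depend on $K$. Kallummil and Kalyani (2017) select by the smallest residual ratio and prove consistency as the noise vanishes. A rule based on ratios of successive variance reductions appears in arXiv:2507.04668. These rules differ from (3) and (6). To our knowledge, the penalty conditions in Theorems 4 to 6 are new.

Our proofs use three classical ideas. The first is the Poisson approximation of Gaussian exceedances (Berman, 1964; Leadbetter et al., 1983). The second is the interpolation underlying normal comparison inequalities (see Piterbarg, 1996), which Lemma B-7 adapts to a total variation bound for entire columns. The third is the theory of statistically equivalent blocks of Tukey (1947), in the sequential form of Fraser (1951). We prove the versions that we need.

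## B Proofs

We set $\sigma=1$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may depend on $c_0$ and $\kappa$. All assertions can be checked along subsequences, so we may assume that each of $N$, $\lambda_n$, $b_n$ and $b_n/L$ converges in $[0,\infty]$.

For $A\supseteq S$ we have $n\mathcal L_n(A)=\|\delta\|^2+\|P_A\varepsilon\|^2$. Hence
$$\frac{\mathcal L_n(A)}{\mathcal L_n(S)}-1=\frac{\mathrm{RSS}(S)-\mathrm{RSS}(A)}{\|\delta\|^2+\|P_S\varepsilon\|^2}.\tag{B-1}$$
Since $\|P_S\varepsilon\|^2\sim\chi_s^2$, the denominator is of exact order $b_n$ in probability.

### B.1 Proof of Theorem 1

The criterion at $j$ equals $(\gamma_{j+1}+\xi_{j+1})^2+\lambda_nj$, where the $\xi_i$ are independent standard normal variables and $\gamma_i=0$ for $i>s$. For $1\le m\le s$, put $a_m=\sqrt{\lambda_nm}$ and $h_m=\gamma_{s+1-m}-a_m$. Condition (2) reads $\sum_m\Phi(-h_m)\to0$.

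Assume (2), so that $\min_mh_m\to\infty$, and fix $v>0$. The probability that $\xi_{s+1}^2\le v$ and that some $j<s$ scores no more than $s$ is at most
$$\sum_m\Phi\{-h_m+v/(2a_m)\}.$$
For $h,t\ge0$ we have $\Phi(-h+t)\le e^{t(h+1)}\Phi(-h)$. The terms with $h_m\le2a_m$ are therefore bounded by a constant multiple of $\Phi(-h_m)$. For large $n$, the other terms are at most $\Phi(-h_m/2)\le\Phi(-a_m)$, and their sum vanishes by dominated convergence. As $v$ is arbitrary, w.h.p. there is no underfitting.

The number of superfluous covariates is at most $\xi_{s+1}^2/\lambda_n$. This gives consistency if $\lambda_n\to\infty$, and it shows that the numerator of (B-1) is $O_p(1)$ in any case.

If $\lambda_n$ is bounded, the event $\xi_{s+1}^2>\xi_{s+2}^2+\lambda_n$ has probability bounded away from zero and excludes $\hat A=S$. On this event, in the absence of underfitting, the numerator of (B-1) is at least $\lambda_n$. This proves the efficiency statement and the necessity of $\lambda_n\to\infty$.

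Finally, each of the independent events $|\gamma_{s+1-m}+\xi_{s+1-m}|\le a_m$ excludes $\hat A=S$. Consistency forces the sum of their probabilities to vanish. By log-concavity of $\Phi$, for $\gamma\ge0$ and $a\ge1$,
$$\frac{\Phi(-a-\gamma)}{\Phi(a-\gamma)}\le\frac{\Phi(-a)}{\Phi(a)}\le\frac12 .$$
These probabilities are thus eventually at least $\Phi(-h_m)/2$, and (2) follows. □

### B.2 Proof of Theorem 2

Normalize the columns of $X_S$, and let $\hat\beta$ be the least squares estimator under $S$. Its coordinates have variance at most $1/\phi$, and $\phi\le1$. Put $W_k=z_k^Ty=z_k^T\varepsilon$. Union bounds give, uniformly over designs,
$$g:=\phi\min_{k\in S}|\hat\beta_k|\ge\phi\theta-\sqrt{2\log s}-O_p(1),\qquad\sqrt{\Delta(S)}=\max_{k\notin S}|W_k|\le\sqrt{2L}+O_p(1).\tag{B-2}$$

Let $A\subsetneq S$, $B=S\setminus A$ and $H=X_B^T(I-P_A)X_B$. Then $H\succeq\phi I$ and $X_B^T(I-P_A)y=H\hat\beta_B$. Also $\hat\beta_B^TH\hat\beta_B=\mathrm{RSS}(A)-\mathrm{RSS}(S)$. Hence
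$$\max_{i\in B}\Delta(A,i)\ge\|H\hat\beta_B\|_\infty^2\ge\frac{\|H\hat\beta_B\|^2}{|B|}\ge\max\Big[g^2,\ \frac\phi s\{\mathrm{RSS}(A)-\mathrm{RSS}(S)\}\Big].\tag{B-3}$$
As $\hat\sigma^2\le2$ w.h.p., the first assertion follows from (B-2), (B-3) and (A.2).

For $k\notin S$, split $x_k$ into $P_Sx_k$ and $(I-P_S)x_k$. Since $\|(I-P_A)x_k\|\ge\|(I-P_S)x_k\|$, we get
$$\sqrt{\Delta(A,k)}\le\nu\|H\hat\beta_B\|_\infty+|W_k| .$$
W.h.p. $(1-\nu)g>\max_k|W_k|$. The right side is then smaller than $\|H\hat\beta_B\|_\infty$ for every $A\subsetneq S$, so each of the first $s$ steps selects an element of $S$. □

### B.3 Proof of Theorem 3

For $F\subsetneq S^c$, write $D(F)=\Delta(S\cup F)$. Let $\emptyset=F_0\subset F_1\subset\cdots$ be the sets added by forward selection *started at $S$*, and put $D_m=D(F_m)$. These quantities are defined whether or not $\mathcal E_n$ occurs. On $\mathcal E_n$, the forward sequence satisfies $A_{s+m}=S\cup F_m$.

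Suppose that some linearly independent vectors have Gram matrix $G$ and inner products $w$ with the response. Entering vector $l$ after the others reduces the residual sum of squares by
$$Q_l(G,w)=(G^{-1}w)_l^2/(G^{-1})_{ll}.$$
We first establish four lemmas.

**Lemma B-1:** *Let $G^0$ be an identity matrix, except possibly for one pair of entries $G^0_{kl}=G^0_{lk}=\rho$ with $|\rho|\le\bar\rho<1$. Let $G$ be symmetric, and let all absolute row sums of $G-G^0$ be at most $\eta$. If $\eta$ is small enough, then*
$$\Big|Q_l(G,w)-\frac{(w_l-\rho w_k)^2}{1-\rho^2}\Big|\le C\eta\|w\|_\infty^2 .$$
*The constants depend only on $\bar\rho$.*

Proof: In the maximal row sum norm, $\|(G^0)^{-1}\|\le1/(1-\bar\rho)$. The Neumann series gives $\|G^{-1}-(G^0)^{-1}\|\le C\eta$. The result follows because $((G^0)^{-1})_{ll}\ge1$ and the displayed fraction equals $Q_l(G^0,w)$. □

**Lemma B-2:** *Let $N\to\infty$, and let $W_1,\dots,W_N$ be jointly normal, centered, with unit variances and correlations $|\rho_{kl}|\le\bar\rho<1$ for $k\ne l$. Fix a non-random graph on the indices with maximal degree at most $N^{o(1)}$. Put $\zeta=(1-\bar\rho)/20$ and $\mathcal H=\{k:W_k^2\ge2(1-\zeta)L\}$. Then, for $k\ne l$,*
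$$\Pr(k,l\in\mathcal H)\le4N^{-2(1-\zeta)/(1+|\rho_{kl}|)}.\tag{B-4}$$
*Moreover, the following hold w.h.p.:*

- *(i) $\max_kW_k^2\le4L$;*
- *(ii) distinct elements of $\mathcal H$ are not adjacent and have no common neighbor;*
- *(iii) $(W_l-\rho_{kl}W_k)^2/(1-\rho_{kl}^2)\le L$ whenever $k\in\mathcal H$ and $l$ is adjacent to $k$.*

Proof: If $k,l\in\mathcal H$, one of the four variables $\pm W_k\pm W_l$ is at least $2\{2(1-\zeta)L\}^{1/2}$. Each has variance at most $2(1+|\rho_{kl}|)$, which gives (B-4).

Property (i) fails with probability at most $2/N$. There are at most $N^{1+o(1)}$ pairs at graph distance one or two, and $2(1-\zeta)>1+\bar\rho$, so (ii) follows from (B-4). The variable in (iii) is $\chi_1^2$ and independent of $W_k$. Thus (iii) fails with probability at most $N^{1+o(1)}N^{-(1-\zeta)}N^{-1/2}\to0$. □

Under (A.3), we apply this lemma to $W_k=z_k^T\varepsilon$, with $\bar\rho=1-c_0$, and we join $k$ and $l$ when $|\rho_{kl}|>\eta_n$. Let $Y_1\ge Y_2\ge\cdots$ be the ordered values of the $W_k^2$.

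**Lemma B-3:** *Assume (A.3) and $N\to\infty$. The finite-dimensional distributions of $(Y_1-Y_m)_m$ converge to those of $(2\log(\Gamma_m/\Gamma_1))_m$. Moreover, $Y_m/(2L)\to1$ in probability uniformly in $m\le L^2$, and*
$$\Xi_n:=\max_{1\le m\le L^2}\frac{Y_1-Y_{m+1}}{\log(m+1)}=O_p(1).$$

Proof: Put $U_k=2N\Phi(-|W_k|)$. For an interval $I\subset[0,L^3]$, let $E_k(I)=\{U_k\in I,\ W_k^2\le4L\}$ and $v(I)=N\Pr\{E_k(I)\}=|I|+O(1/N)$. We claim that, for fixed $p$ and uniformly in the intervals,
$$\sum_{k_1,\dots,k_p\text{ distinct}}\Pr\Big\{\bigcap_iE_{k_i}(I_i)\Big\}=\{1+O(\eta_nL)\}\prod_iv(I_i)+O(N^{-c}).\tag{B-5}$$

All but $N^{p-1+o(1)}$ of the tuples contain no edge. For such a tuple, the joint density on $[-2\sqrt L,2\sqrt L]^p$ is $1+O(\eta_nL)$ times the product density. These tuples give the main term.

At most $N^{h+o(1)}$ tuples induce a graph with $h<p$ components. From such a tuple, retain an adjacent pair in one component and a single index in every other component. The same density comparison lets us set to zero all correlations except that of the pair. For large $n$, $U_k\le L^3$ implies $k\in\mathcal H$. By (B-4), the total contribution of these tuples is at most
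$$N^{h+o(1)}(L^3/N)^{h-1}N^{-2(1-\zeta)/(1+\bar\rho)}=O(N^{-c}).$$
This proves (B-5).

By the method of factorial moments and Lemma B-2(i), the ordered values $U_{(1)},U_{(2)},\dots$ converge to $\Gamma_1,\Gamma_2,\dots$ in finite-dimensional distributions. Taking $p=2$ in (B-5) and using Chebyshev's inequality, we also get
$$\Pr\big(\#\{k:U_k\le v\}<v/2\big)=O(1/v+\eta_nL),\qquad1\le v\le L^3 .$$
The sum of these bounds over $v=2^i\in[2^{i_0},L^3]$ is $O(2^{-i_0})+O(\eta_nL\log L)$. As $i_0$ is arbitrary,
$$\max_{m\le L^2+1}U_{(m)}/m=O_p(1).$$
Together with $1/U_{(1)}=O_p(1)$, this shows that $Y_m/(2L)\to1$ uniformly.

Since $e^{x^2/2}\Phi(-x)$ is decreasing, $Y_1-Y_m\le2\log(U_{(m)}/U_{(1)})$, which bounds $\Xi_n$. For fixed $m$, Mills' ratio shows that the two sides differ by $o_p(1)$. □

**Lemma B-4:** *Assume (A.3) and $N\to\infty$. There are constants $e_n\to0$ such that w.h.p.*
$$D_0-D(F)\le\Xi_n\log(|F|+1)+e_n|F|\quad\text{for all }F\subsetneq S^c.\tag{B-6}$$
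*Moreover, $D_m=Y_{m+1}+o_p(1)$ for every fixed $m$.*

Proof: We work on the event of Lemma B-2. By Lemma B-3, we may also assume that the indices of the $\lfloor L^2\rfloor$ largest $W_k^2$ belong to $\mathcal H$. Let $m=|F|$. If $m\ge L\log L$, then $D_0=Y_1\le4m/\log L$.

Otherwise, consider the indices of the $m+1$ largest $W_k^2$. By (ii), each element of $F$ is equal or adjacent to at most one of them. One of these indices, say $k$, is therefore neither in $F$ nor adjacent to $F$. Writing $G_F=(\rho_{il})_{i,l\in F}$, we obtain from (A.3)
$$\sqrt{D(F)}\ge|W_k-\rho_{kF}G_F^{-1}W_F|\ge|W_k|-2c_0^{-1}m\eta_n\sqrt L .$$
Thus $D(F)\ge Y_{m+1}-8c_0^{-1}m\eta_nL$, and (B-6) follows.

For the last assertion, we show by induction that w.h.p. $F_m$ consists of the indices of the $m$ largest $W_k^2$. If this holds for $m$, then $F_m$ contains no edge, and any $l\notin F_m$ is adjacent to at most one of its elements. We apply Lemma B-1 uniformly in $l$.

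- If $l$ has no neighbor in $F_m$, its gain is $W_l^2+o(1)$.
- If $l$ has one neighbor in $F_m$, its gain is at most $L+o(1)$, by (iii).

The index of rank $m+1$ is of the first type. Also $Y_{m+1}/(2L)\to1$, and $Y_{m+1}-Y_{m+2}$ converges in law to a strictly positive variable. Hence this index is selected next w.h.p., with gain $Y_{m+1}+o(1)$. □

We can now prove Theorem 3.

Proof: By Theorem 2, w.h.p. $\hat\jmath-s$ minimizes $D_m-D_0+\lambda_n\hat\sigma^2m$ over $0\le m<\min(N,d)$. The upper limit diverges, because (A.3)(ii) forces $d\to\infty$. By (B-6), the minimizer is $O_p(1)$. By Lemmas B-3 and B-4, the objective converges in finite-dimensional distributions to $\lambda m-2\log(\Gamma_{m+1}/\Gamma_1)$. Almost surely, this sequence tends to infinity and has a unique minimizer. Hence $\hat\jmath-s\to M_\lambda$ in distribution.

The variables $\log(\Gamma_{i+1}/\Gamma_i)$ are independent and exponential with rates $i$. The numbers $\log(\Gamma_{m+1}/\Gamma_1)$ are therefore the birth times of a Yule process $\mathcal Y$ with $\mathcal Y(0)=1$ and
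$$\Pr\{\mathcal Y(u+t)=m\mid\mathcal Y(u)=i\}=\binom{m-1}{i-1}e^{-it}(1-e^{-t})^{m-i}.$$
We have $M_\lambda>0$ if and only if $\mathcal Y(\lambda m/2)\le m$ for some $m\ge1$. Let $f_m$ be the probability that $m$ is the first such integer.

The sequence $\mathcal Y(\lambda m/2)-m$ starts at one and falls by at most one per step, so it equals zero at that integer. Decomposing the event $\{\mathcal Y(\lambda m/2)=m\}$ according to the first zero gives (4). A first zero at $m$ requires $\mathcal Y(\lambda(m-1)/2)=m$, followed by no birth during a time $\lambda/2$. Thus $f_m\le q^{m-1}q^m$. □

### B.4 Proof of Theorem 4

**Lemma B-5:** *Under Setting A and (A.3),*
$$\max_{\emptyset\ne F\subsetneq S^c}\frac{\{D_0-D(F)\}_+}{|F|}=O_p(1),\qquad\liminf_n\Pr(D_0-D_1>t)>0\quad\text{for all }t>0 .$$

Proof: If $N\to\infty$, both statements follow from Lemmas B-3 and B-4. If $N$ is bounded, then $D_0=O_p(1)$, which gives the first statement.

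For the second, fix $k\notin S$. The squared norm of the projection of $\varepsilon$ on the span of all the $z_l$ is $W_k^2+Z$, where $Z$ is independent of $W_k$ and chi-square with at most $N-1$ degrees of freedom. We have $D_0\ge W_k^2$ and $D_0+D_1\le W_k^2+Z$. Hence $D_0-D_1\ge W_k^2-Z$, which exceeds $t$ with probability bounded away from zero. □

We can now prove Theorem 4.

Proof: On $\mathcal E_n$, every other model of the sequence is a proper subset or a proper superset of $S$. Theorem 2 excludes the subsets. If $\lambda_n\to\infty$, the first statement of Lemma B-5 excludes the supersets. This proves (a) and the sufficiency in (b).

For the forward sequence, $\hat A=S$ requires both $\mathcal E_n$ and $D_0-D_1\le\lambda_n\hat\sigma^2$. The second statement of Lemma B-5 thus gives the necessity in (b).

In (c), the case $\lambda_n\to\infty$ follows from (b), so let $\lambda_n$ have a finite limit. W.h.p. the numerator of (B-1) is $\sum_{m<\hat\jmath-s}D_m$. This is $O_p(L)$, by Theorem 3 and Lemma B-4 if $N\to\infty$, and trivially if $N$ is bounded.

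By Lemma B-5, $\Pr(\hat\jmath>s)$ is bounded away from zero. On that event, the numerator is w.h.p. at least $D_0\ge cL$. Indeed, $D_0/(2L)\to1$ if $N\to\infty$, while for bounded $N$ we use $D_0>\lambda_n\hat\sigma^2$. Therefore (B-1) tends to zero in probability if and only if $b_n/L\to\infty$. □

### B.5 Proof of Theorem 5

Condition on $X_S$ and $\varepsilon$. Choose an orthonormal basis of the orthogonal complement of the span of $X_S$ whose first vector points along $(I-P_S)\varepsilon$. After projection and rescaling, the irrelevant covariates become the columns $u_1,\dots,u_N\in\mathbb R^d$ of a matrix with independent $\mathcal N(0,R)$ rows. This matrix is independent of $\chi:=\mathrm{RSS}(S)\sim\chi_d^2$, and the residual vector is $\sqrt\chi\,e_1$. If $N\to\infty$, Bernstein's inequality and a union bound give w.h.p.
$$\max_{k,l}|u_k^Tu_l/d-r_{kl}|\le C\sqrt{L/d}.\tag{B-7}$$
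We also have $\sum_lr_{kl}^2\le\kappa^2$, and $|r_{kl}|\le\bar\rho:=1-1/\kappa$ for $k\ne l$.

Put $\Lambda_n=\max_{m\ge1}(D_0-D_m)/m$. Our aim is to show that
$$(\Lambda_n-\lambda_n^\star)_+=O_p(w_n),\qquad\liminf_n\Pr(D_0-D_1>\lambda_n^\star+tw_n)>0\quad\text{for all }t>0 .\tag{B-8}$$

**The case $L\le d^{1/4}$.** Here $\lambda_n^\star\to0$. If $N\to\infty$, (B-7) gives $|\rho_{kl}-r_{kl}|\le CL^{-3/2}$. Take $\eta_n=L^{-5/4}$. Each row of $(\rho_{kl})$ then has at most $4\kappa^2L^{5/2}$ entries exceeding $\eta_n$ in absolute value. The eigenvalues in (A.3)(ii) are at least $1/\kappa-CL^{-1/2}\log L$.

Lemma B-5 applies to every deterministic sequence of designs satisfying these bounds, and hence uniformly over such designs. It applies to all designs if $N$ is bounded. Integrating over $X$ proves (B-8).

**The case $L>d^{1/4}$.** This case is assumed in the next three lemmas. Put
$$a=2L/d,\qquad\ell=\log d,\qquad m_0=\lceil\ell\rceil,\qquad m_1=\lfloor2\ell/a\rfloor .$$
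Then $a\ell^2\to0$, $m_0=o(m_1)$, $m_1=o(d)$ and $\lambda_n^\star=d(1-e^{-a})^2$. Also, $N$ exceeds every power of $d$ eventually. Define
$$T(F,l)=\log\frac{\mathrm{RSS}(S\cup F)}{\mathrm{RSS}(S\cup F\cup\{l\})},\qquad T_m=\max_lT(F_m,l),\qquad t_m=\sum_{i<m}T_i .$$
These variables depend only on the $u_k$, and
$$D_m=\chi e^{-t_m}(1-e^{-T_m}).\tag{B-9}$$

Fix $F$ with $|F|=m\le d/2$. Given $(u_k)_{k\in F}$, the projection of any other column on their orthogonal complement is a centered spherical normal vector. Hence $1-e^{-T(F,l)}$ has the $\mathrm{Beta}\{1/2,(d-m-1)/2\}$ law. The density of $T(F,l)$ is proportional to $(1-e^{-t})^{-1/2}e^{-(d-m-1)t/2}$, with a normalizing factor of order $\sqrt d$. Its tail function $\Psi_m$ therefore satisfies
$$c\le\Psi_m(t)\,(dt)^{1/2}e^{(d-m)t/2}\le C,\qquad1/d\le t\le1 .\tag{B-10}$$
For the lower bound, integrate the density over $[t,t+1/d]$. For the upper bound, use that its first factor is decreasing.

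**Lemma B-6:** *W.h.p., $T_m\ge a-8\ell/d$ for all $m\le d/2$, and $t_m\le m(a+C\ell/d)$ for all $m\le m_1$. In particular, w.h.p.,*
$$T_0=a+O(\ell/d),\qquad\max_{m\le m_0}|T_m-a|=O(\ell^2/d)=o(a).\tag{B-11}$$

Proof: Put $a_-=a-8\ell/d$. Fix $F$ with $|F|=m\le d/2$, and condition on its columns. Let $v_l\in\mathbb R^{d-m}$ be the projections of the other columns, scaled to have standard normal coordinates. The rows of $(v_l)$ are independent. Their correlation matrix is a normalized Schur complement of $R$, so its largest eigenvalue is at most $\kappa^2$.

Let $\vartheta(v)\in[0,\pi/2]$ be the angle between $v$ and the line through the current residual. Then $e^{-T(F,l)}=\sin^2\vartheta(v_l)$. Define
$$\mathcal C=\{0\}\cup\{v:\sin^2\vartheta(v)\ge e^{-a_-}\},\qquad\psi=\Big\{\sum_l\operatorname{dist}(v_l,\mathcal C)^2\Big\}^{1/2}.$$
If $T(F,l)\ge a_-+1/d$, the angle between $v_l$ and $\mathcal C$ is at least $e^{-a_-}(1-e^{-1/d})\ge1/(2d)$. In that case $\operatorname{dist}(v_l,\mathcal C)\ge\|v_l\|/(4d)$. The length and direction of $v_l$ are independent, so (B-10) gives
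$$\mathbb E\psi^2\ge(N-m)\,\frac{d-m}{16d^2}\,\Psi_m(a_-+1/d)\ge cd^{5/2}.$$

Now $\psi$ is a $\kappa$-Lipschitz function of independent standard normal variables. The Gaussian Poincaré and concentration inequalities (Boucheron et al., 2013) state that
$$\operatorname{var}\psi\le\kappa^2,\qquad\Pr(\psi\le\mathbb E\psi-x)\le e^{-x^2/(2\kappa^2)}\quad(x\ge0).$$
Consequently,
$$\Pr\{\max_lT(F,l)\le a_-\}=\Pr(\psi=0)\le e^{-cd^{5/2}}.$$
There are at most $(N+1)^{d/2}\le e^{d^2}$ sets $F$, so the first assertion follows.

For fixed $F$ of size $m\ge1$, the span of its columns is a uniformly distributed subspace. Thus $Z=\mathrm{RSS}(S\cup F)/\chi$ has the $\mathrm{Beta}\{(d-m)/2,m/2\}$ law, and
$$\mathbb EZ^{-(d-m-2)/2}=\frac{\Gamma(d/2)}{\Gamma\{(d-m)/2\}\,\Gamma(m/2+1)}\le2d^{m/2}.$$
By Markov's inequality,
$$\Pr\Big\{-\log Z>\frac{2m(L+2\ell)}{d-m-2}\Big\}\le2N^{-m}d^{-3m/2}.$$
The sum of these bounds over all $F$ with $1\le|F|\le m_1$ tends to zero. Since $am_1\le2\ell$, we have $2(L+2\ell)/(d-m-2)\le a+C\ell/d$ in this range. This proves the second assertion, and (B-11) follows from $T_m=t_{m+1}-t_m$. □

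Let $\omega_k$ be the first coordinate of $u_k$. Define $\zeta$ and $\mathcal H$ as in Lemma B-2, with $\omega_k$ in place of $W_k$.

**Lemma B-7:** *The total variation distance between the laws of $(u_k\mathbb 1_{k\in\mathcal H})_{k\le N}$ under the correlation matrices $R$ and $I$ tends to zero.*

Proof: Let $h$ be a measurable function of this array with values in $[0,1]$, viewed as a function of the whole matrix. Put $R_t=tR+(1-t)I$ for $0\le t\le1$, and $\tau=1/(2\kappa)$. A matrix with independent $\mathcal N(0,R_t)$ rows can be written as $Z_t+\sqrt\tau\,\xi$. Here $Z_t$ has independent $\mathcal N(0,R_t-\tau I)$ rows, and $\xi$ is an independent standard normal matrix with columns $\xi_k$.

Averaging $h$ over $\xi$ gives a smooth function of $Z_t$ with bounded derivatives. Gaussian interpolation and integration by parts then yield
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_th=\frac1\tau\sum_{k<l}r_{kl}\,\mathbb E_t[\xi_k^T\xi_l\,h].$$

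Let $h^k$, $h^l$ and $h^{kl}$ be the values of $h$ after the indicated columns are set to zero. Each is uncorrelated with $\xi_k^T\xi_l$, because it does not depend on at least one of $\xi_k,\xi_l$. We may therefore replace $h$ in the summand by $h-h^k-h^l+h^{kl}$. This difference is at most two in absolute value, and it vanishes unless both $k$ and $l$ belong to $\mathcal H$.

The $L^{1/\zeta}$ norm of $\xi_k^T\xi_l$ is at most $Cd$. By Hölder's inequality and (B-4),
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb E_th\Big|\le Cd\sum_{k<l}|r_{kl}|\,N^{-2(1-\zeta)^2/(1+|r_{kl}|)}.$$
We split this sum into two parts.

- For $|r_{kl}|\le0.1$, the power of $N$ is at most $N^{-1.6}$, and $\sum_{k<l}|r_{kl}|\le\kappa N^{3/2}$.
- There are at most $100\kappa^2N$ other pairs, and $2(1-\zeta)^2>1+\bar\rho$.

The derivative is thus $O(dN^{-c})=o(1)$, uniformly in $t$ and $h$. □

**Lemma B-8:** *We have*
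$$\max_{1\le m\le d/2}\frac{d(T_0-T_m)_+}{m}=O_p(1),\qquad\liminf_n\Pr\{d(T_0-T_1)>t\}>0\quad\text{for all }t>0 .$$

Proof: By Lemma B-6, the terms with $m>m_0$ are w.h.p. bounded by a constant. It remains to study $(T_0,\dots,T_{m_0})$.

*Reduction to independent columns.* Apply Lemma B-2 to the $\omega_k$, joining $k$ and $l$ when $|r_{kl}|>m_0^{-2}$. The degrees are at most $\kappa^2m_0^4=N^{o(1)}$.

Let $F\subset\mathcal H$, $|F|\le m_0$ and $l\notin\mathcal H$. Let $G$ be the Gram matrix of the vectors $u_k/\sqrt d$, $k\in F\cup\{l\}$. By (B-7) and Lemma B-2(ii), $G$ satisfies the hypothesis of Lemma B-1 with
$$\eta=(m_0+1)\big(m_0^{-2}+C\sqrt{L/d}\big)\to0 .$$
Using Lemma B-2(i) and (iii), we obtain w.h.p., uniformly in $F$ and $l$,
$$d\,\Delta(S\cup F,l)/\chi=Q_l(G,\omega)\le2(1-\zeta)L+o(L).$$
On the other hand, (B-9) and (B-11) give $dD_m/\chi=\{2+o(1)\}L$ uniformly in $m\le m_0$. By induction, w.h.p. the first $m_0+1$ selected indices all belong to $\mathcal H$.

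Hence $(T_0,\dots,T_{m_0})$ is w.h.p. unchanged if selection is restricted to $\mathcal H$. The same argument applies to $R=I$, with the same $\zeta$. By Lemma B-7, we may assume that $R=I$.

*Independent columns.* Let $\mathcal B_m\subset\mathbb R^d$ be the set of vectors that would have a log ratio of at least $T_m$ if they were added to $F_m$. Its standard normal measure is $\Psi_m(T_m)$. Let $V_m$ be the measure of $\mathcal B_0\cup\dots\cup\mathcal B_m$, with $V_{-1}=0$. Then
$$\Psi_0(T_0)=V_0,\qquad V_m-V_{m-1}\le\Psi_m(T_m)\le V_m .\tag{B-12}$$

Condition on the labels and values of the first $m$ selected columns. The other $N-m$ columns are then independent standard normal vectors conditioned to avoid $\mathcal B_0\cup\dots\cup\mathcal B_{m-1}$. Their scores at the next step have a continuous law. Hence $(V_m-V_{m-1})/(1-V_{m-1})$ is conditionally distributed as the minimum of $N-m$ independent uniform variables.

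It follows that $(V_0,\dots,V_{m_0})$ has the law of the first $m_0+1$ order statistics of $N$ uniform variables. In particular, $(V_m/V_0)_{m\le m_0}$ has the law of $(\Gamma_{m+1}/\Gamma_1)_{m\le m_0}$.

By (B-10), (B-11) and $m_0a\to0$, w.h.p.
$$\Big|d(T_0-T_m)-2\log\frac{\Psi_m(T_m)}{\Psi_0(T_0)}\Big|\le C\quad\text{for all }m\le m_0 .$$
The upper bound in (B-12) gives the first assertion, because $\sup_mm^{-1}\log(\Gamma_{m+1}/\Gamma_1)$ is almost surely finite. The lower bound gives the second, because $\Pr(\Gamma_2/\Gamma_1-1>x)=1/(1+x)$ for $x>0$. □

We can now prove Theorem 5.

Proof: We first establish (B-8) for $L>d^{1/4}$. By (B-9),
$$\frac{D_0-D_m}{\chi}=(1-e^{-T_0})(1-e^{-t_m})+e^{-t_m}(e^{-T_m}-e^{-T_0}).\tag{B-13}$$
If $x=a+O(\ell/d)$, then $d(1-e^{-x})^2=\lambda_n^\star+O(a\ell)=\lambda_n^\star+o(1)$. Also $1-e^{-mx}\le m(1-e^{-x})$. Lemmas B-6 and B-8 therefore give
$$\max_{1\le m\le m_1}\frac{D_0-D_m}m\le\frac\chi d\{\lambda_n^\star+O_p(1)\}.$$
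For $m>m_1$, we have w.h.p. $D_0/m\le\chi a^2/\ell\le\chi\lambda_n^\star/d$. Since $\chi/d=1+O_p(d^{-1/2})$, the first part of (B-8) follows.

For the second part, consider the events $d(T_0-T_1)>4t$ and $\chi/d>1+t/\sqrt d$. They are independent, and their probabilities have positive lower limits. On their intersection with the event of Lemma B-6, (B-13) gives, for large $n$,
$$D_0-D_1\ge(1+t/\sqrt d)\{\lambda_n^\star+2t-o(1)\}>\lambda_n^\star+tw_n .$$
Thus (B-8) holds in both cases.

*Part (a).* Theorem 2 remains valid in Setting B, because (B-2) is uniform over designs. On the intersection of its event with $\mathcal E_n$, we have $\hat A=S$ if and only if $\lambda_n\hat\sigma^2\ge\Lambda_n$. By the assumption on $\hat\sigma^2$,
$$\frac{\lambda_n\hat\sigma^2-\lambda_n^\star}{w_n}=\hat\sigma^2\,\frac{\lambda_n-\lambda_n^\star}{w_n}+o_p(1).$$
The first part of (B-8) gives sufficiency. The second part shows that consistency fails along any subsequence on which the ratio in (5) is bounded above. The necessity of $\Pr(\mathcal E_n)\to1$ is immediate.

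*Part (b).* As $\inf_n\lambda_n>0$, the hypothesis implies $L\ge c\sqrt d$, so Lemma B-6 applies. Since $\lambda_n^\star\sim da^2$, w.h.p. $\hat m=\hat\jmath-s$ minimizes
$$J_m=\frac{D_m+\lambda_n\hat\sigma^2m}{da}=\frac{D_m}{da}+\{\alpha+o_p(1)\}am .$$
We have $J_0\to1$ in probability, so w.h.p. $a\hat m\le2/\alpha$. Uniformly over $am\le3/\alpha$, Lemma B-6 and (B-9) give
$$t_m=am+o_p(1),\qquad J_m\ge\varphi(am)-o_p(1),\quad\text{where }\varphi(x)=e^{-x}+\alpha x .$$
The function $\varphi$ has the unique minimizer $x^\star=\log(1/\alpha)$.

Fix $h\in(0,1)$. Because $D_m=\chi(e^{-t_m}-e^{-t_{m+1}})$, the average of $D_m/(da)$ over $x^\star\le am\le x^\star+h$ converges in probability to
$$(e^{-x^\star}-e^{-x^\star-h})/h\le e^{-x^\star}.$$
Hence $\min_mJ_m\le\varphi(x^\star)+\alpha h+o_p(1)$. As $h$ is arbitrary, $a\hat m\to x^\star$ in probability. Finally,
$$n\mathcal L_n(\hat A)=\|P_S\varepsilon\|^2+\chi(1-e^{-t_{\hat m}})$$
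w.h.p., and $s=o(n)$ gives both limits. □

### B.6 Proof of Theorem 6

On $\mathcal E_n$, the first term of (6) at $j=s+m$ is $nT_m$, with $T_m$ defined as in Appendix B.5 for any $L$. Since $D_0=O_p(L)$ and $T_0=-\log(1-D_0/\chi)$, we have $nT_0=O_p(L)$.

For $A\subsetneq S$, (B-3) gives $\Delta(A)\ge g^2$ and $\mathrm{RSS}(A)\le\chi+s\Delta(A)/\phi$. The first term of (6) at $A$ is therefore at least
$$\frac{n\Delta(A)}{\mathrm{RSS}(A)}\ge\frac12\min\Big(\frac{ng^2}\chi,\frac{n\phi}s\Big).$$
By (B-2) and (7), w.h.p. $g\ge\phi\theta/2$ and this bound exceeds $nT_0+\lambda_ns$. Underfitting is thus excluded. As in the proof of Theorem 4(b), it remains to show that
$$\max_{m\ge1}\frac{n(T_0-T_m)_+}m=O_p(1),\qquad\liminf_n\Pr\{n(T_0-T_1)>t\}>0\quad\text{for all }t>0 .\tag{B-14}$$

If $L>d^{1/4}$, this follows from Lemma B-8, since $d\le n\le2d$ and the terms with $m>d/2$ are at most $4T_0$.

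If $L\le d^{1/4}$, we have $T_m\ge D_m/\chi$ for every $m$, and $T_0=D_0/\chi+O_p(L^2/d^2)$. On the event $D_1\le D_0$, we also have $T_1=D_1/\chi+O_p(L^2/d^2)$. In this case $nL^2/d^2\to0$ and $\lambda_n^\star\to0$, so (B-14) follows from (B-8). □

## References

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35, 502–516.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

Cai, T. T. and Wang, L. (2011). Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inform. Theory* 57, 4680–4688.

Cai, T. T. and Yuan, M. (2014). Discussion: "A significance test for the lasso". *Ann. Statist.* 42, 478–482.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 759–771.

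Davies, L. (2016). Stepwise choice of covariates in high dimensional regression. arXiv:1610.05131.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46, 989–1017.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Stat. Soc. B* 75, 531–552.

*Forward regression via Gram-Schmidt orthogonalization for ultra-high dimensional linear models* (2025). arXiv:2507.04668.

Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22, 372–381.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. R. Stat. Soc. B* 78, 423–444.

Guerrier, S. and Victoria-Feser, M.-P. (2015). A prediction divergence criterion for model selection. arXiv:1511.04485.

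Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statist. Sinica* 21, 1473–1513.

Kallummil, S. and Kalyani, S. (2017). Tuning free orthogonal matching pursuit. arXiv:1703.05080.

Kallummil, S. and Kalyani, S. (2018). Signal and noise statistics oblivious orthogonal matching pursuit. arXiv:1806.00650.

Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* 13, 1037–1057.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* 42, 413–468.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

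Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50, 2231–2242.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18, 529–539.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* 104, 1512–1524.
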